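\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}

\title{A short convergence proof for the parameterized\\
Douglas--Rachford splitting algorithm in nonconvex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Bian and Zhang on the parameterized
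Douglas--Rachford method for nonconvex problems: subsequential convergence,
boundedness, and convergence of the whole sequence for semi-algebraic data.
Along the iterates, their merit function is a regularized objective plus a term
comparable to a squared distance. We show that this rough comparison already
forces descent, on their full range of parameters. The proof is elementary
except for the \L ojasiewicz inequality, which is used only in the last theorem
and only for the regularized objective.
\end{abstract}

\noindent\textbf{Key words.} Douglas--Rachford splitting; nonconvex
optimization; global convergence; Bregman distance; \L ojasiewicz inequality

\smallskip
\noindent\textbf{AMS subject classifications.} 90C26, 90C30, 65K05

\section{Introduction}

Douglas--Rachford (DR) splitting began as a scheme for heat conduction problems
\cite{DR}. Since the work of Lions and Mercier \cite{LM} it has been a standard
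way to solve
\begin{equation}\label{model}
\min_u\ f(u)+g(u)
\end{equation}
using the proximal mappings of $f$ and $g$ separately. Arag\'on Artacho and
Campoy \cite{AC} and Wang and Wang \cite{WW} studied convex variants in which
the factor $2$ in the reflections becomes a parameter. The parameterized DR
(PDR) method considered here repeats the step
\[
u\in\prox_{\gamma f}(x),\qquad v\in\prox_{\gamma g}(\alpha u-x),\qquad
x^+=x+v-u,
\]
and $\alpha=2$ gives the DR method.

For nonconvex problems with $f$ smooth, Li and Pong \cite{LP} proved convergence
of the DR method by means of a merit function. Bian and Zhang
\cite[Theorems 3.4, 3.6 and 3.7]{BZ} extended this to the PDR method. They write
their merit function in three forms and estimate its change in each of the
variables $u,v,x$. They then bound its subdifferential and apply the
Kurdyka--\L ojasiewicz (KL) inequality in $\R^{3n}$, with an induction that
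keeps the iterates near a cluster point.

The simplest earlier approach that we know is that of Themelis and Patrinos
\cite{TP} for $\alpha=2$. Following \cite{PSB}, they view the merit function as
the minimum value of a model of the objective centered at $u$. They prove
descent by expanding the model at the new center in terms of the model at the
old one, and cancelling the mixed terms \cite[proof of Theorem 4.1]{TP}. The PDR
method is also the Davis--Yin method \cite{DY} with third function
$\frac{2-\alpha}{2\gamma}\|\cdot\|^2$, so two more general analyses apply to it.
Alcantara, Lee and Takeda \cite[Lemma 3.4 and Theorem 3.5]{ALT} extend the
change-of-center computation of \cite{TP}. Dao, Pham and Tung
\cite[Lemma 3.6(i)]{DPT} combine estimates for the separate updates, and then
apply the KL inequality to a merit function.

Our observation is that the theorems of \cite{BZ} need neither computation.
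Along the iterates the merit function equals $F(v)+D(v,u)$, where $F$ is a
regularized objective and $D(v,u)$ lies between two multiples of $\|v-u\|^2$.
The $v$-update minimizes this sum. The $u$-update moves $u$ so much closer to
$v$ that the \emph{upper} bound for the new value of $D$ is below the
\emph{lower} bound for the old one. This is the entire descent argument; see
\eqref{key}. The same two bounds give stationarity and boundedness, without
continuity of an envelope or closedness of a subdifferential. For the whole
sequence, we use the \L ojasiewicz inequality for $F$ alone and replace the
induction by the monotonicity of one scalar sequence.

Several ingredients are known. Lemma~\ref{lem} is the envelope identity of
\cite{PSB,TP} in the Bregman form of \cite{LiuP,ATP}. The two bounds appear in
\cite[Lemma 3.6(ii),(iii)]{DPT}, where descent is proved separately, and our
boundedness argument follows \cite[Proposition 3.3 and Theorem 3.4]{TP}. The
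limit passage in \eqref{limit} and the concavity estimate \eqref{length} are
standard \cite{ABRS,ABS}, and the scalar sequence is a compressed form of the
trapping argument in those papers. For transfers of the KL property from an
objective to a merit function see \cite{LP2,LiuP}, and see \cite{LYCM} for a
recent ADMM analysis that assumes it only for the objective. What we have not
found in earlier work is the derivation of descent from the two bounds.

Section~\ref{sec:prelim} lists the facts we use. Section~\ref{sec:main} contains
the complete proofs of the three theorems. Section~\ref{sec:app}, on which these
proofs do not depend, enlarges the range of step-sizes and returns to the model
problems of \cite{BZ}. Section~\ref{sec:end} concludes.

\section{Notation and preliminaries}\label{sec:prelim}

We work in $\R^n$ with the Euclidean norm. A function
$G:\R^n\to(-\infty,\infty]$ is \emph{proper} if it is finite somewhere,
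\emph{closed} if it is lower semicontinuous, and \emph{coercive} if
$G(w)\to\infty$ as $\|w\|\to\infty$. The indicator $\I_S$ is $0$ on $S$ and
$\infty$ elsewhere.

\begin{definition}[limiting subdifferential]
Let $G(\bar w)$ be finite. A vector $\xi$ is a \emph{regular subgradient} of $G$
at $\bar w$ if $G(w)\ge G(\bar w)+\ip{\xi}{w-\bar w}+o(\|w-\bar w\|)$. The set
$\partial G(\bar w)$ consists of all limits of regular subgradients at points
$w^k\to\bar w$ with $G(w^k)\to G(\bar w)$.
\end{definition}

Fermat's rule is immediate from the definition: for $G$ proper and $q$
differentiable,
\begin{equation}\label{fermat}
\bar w\in\argmin\,(G+q)\quad\Longrightarrow\quad
-\nabla q(\bar w)\in\partial G(\bar w).
\end{equation}
If $\nabla f$ is $L$-Lipschitz and $f+\frac l2\|\cdot\|^2$ is convex, then
convexity and Taylor's formula give, for all $u$ and $w$,
\begin{gather}
-\tfrac l2\|w-u\|^2\le f(w)-f(u)-\ip{\nabla f(u)}{w-u}\le\tfrac L2\|w-u\|^2,
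\label{taylor}\\
\ip{\nabla f(w)-\nabla f(u)}{w-u}\ge-l\|w-u\|^2.\label{mono}
\end{gather}

\begin{definition}[semi-algebraic sets and functions]
A set is \emph{semi-algebraic} if it is a finite union of solution sets of
finite systems of polynomial equations and inequalities. A function $G$ is
semi-algebraic if $\{(w,G(w)):G(w)<\infty\}$ is such a set.
\end{definition}

Finite sums of semi-algebraic functions are semi-algebraic. Like \cite{BZ}, we
rely on the KL property of such functions, which has the following form.

\begin{theorem}[\L ojasiewicz inequality; {\cite[Section 4.3]{ABRS}, \cite{BDLS}}]
\label{thm:KL}
Let $G$ be proper, closed and semi-algebraic, and let $0\in\partial G(\bar w)$.
There are $\theta\in[\frac12,1)$ and $C,\rho>0$ such that
\[
G(w)-G(\bar w)\le C\|\xi\|^{1/\theta}
\]
whenever $\|w-\bar w\|<2\rho$, $G(w)<G(\bar w)+\rho$ and $\xi\in\partial G(w)$.
\end{theorem}

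The usual statement is $(G(w)-G(\bar w))^\theta\le C'\|\xi\|$, with
$\theta\in[0,1)$, for those $w$ with $G(w)>G(\bar w)$. Taking $\rho\le1$ allows
$\theta$ to be increased, and the case $G(w)\le G(\bar w)$ above is trivial.

\section{The parameterized Douglas--Rachford algorithm and its convergence}
\label{sec:main}

Fix $\gamma>0$, $0<\alpha\le2$ and $x^0\in\R^n$. A \emph{PDR sequence} is any
sequence satisfying, for $t\ge1$,
\begin{equation}\label{alg}
\begin{cases}
u^t\in\argmin_u\big\{f(u)+\frac1{2\gamma}\|u-x^{t-1}\|^2\big\},\\[3pt]
v^t\in\argmin_v\big\{g(v)+\frac1{2\gamma}\|v-\alpha u^t+x^{t-1}\|^2\big\},\\[3pt]
x^t=x^{t-1}+v^t-u^t.
\end{cases}
\end{equation}

\begin{assumption}\label{ass}
The function $f:\R^n\to\R$ has an $L$-Lipschitz gradient, $L>0$, and
$f+\frac l2\|\cdot\|^2$ is convex, $l\in\R$. The function $g$ is proper and
closed, and the minima in \eqref{alg} are attained.
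\end{assumption}

The optimality condition for $u^t$ and the last line of \eqref{alg} give
\begin{equation}\label{opt}
x^{t-1}=u^t+\gamma\nabla f(u^t),\qquad x^t=v^t+\gamma\nabla f(u^t).
\end{equation}
The merit function of \cite{BZ} is
\[
\M_\gamma(u,v,x)=f(u)+g(v)-\frac1{2\gamma}\|u-v\|^2
+\frac1\gamma\ip{x-(\alpha-1)u}{v-u}+\frac{2-\alpha}{2\gamma}\|u\|^2 .
\]
Write $M_t=\M_\gamma(u^t,v^t,x^t)$, which is finite, and define
\begin{align*}
F(w)&=f(w)+g(w)+\frac{2-\alpha}{2\gamma}\|w\|^2,\\
D(w,u)&=\frac{\alpha-1}{2\gamma}\|w-u\|^2
-\big[f(w)-f(u)-\ip{\nabla f(u)}{w-u}\big].
\end{align*}
With $a=\alpha-1-\gamma L$ and $b=\alpha-1+\gamma l$, the bounds \eqref{taylor}
read
\begin{equation}\label{two}
a\|w-u\|^2\le2\gamma D(w,u)\le b\|w-u\|^2 .
\end{equation}
In particular $a\le b$.

\begin{lemma}\label{lem}
Under Assumption~\ref{ass}, for every $t\ge1$,
\[
M_t=F(v^t)+D(v^t,u^t)=\min_w\,\{F(w)+D(w,u^t)\}.
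\]
\end{lemma}

\begin{proof}
Put $u=u^t$. Expanding $\|w\|^2$ about $u$ and using
$\gamma\nabla f(u)=x^{t-1}-u$, we get
\[
F(w)+D(w,u)=f(u)+\frac{2-\alpha}{2\gamma}\|u\|^2+g(w)
+\frac1\gamma\ip{x^{t-1}-(\alpha-1)u}{w-u}+\frac1{2\gamma}\|w-u\|^2 .
\]
Up to a constant this is $g(w)+\frac1{2\gamma}\|w-\alpha u+x^{t-1}\|^2$, which
$v^t$ minimizes. Its value at $w=v^t$ is $M_t$, because $x^{t-1}=x^t-(v^t-u)$.
\end{proof}

\begin{theorem}[global subsequential convergence]\label{thm:sub}
Let Assumption~\ref{ass} hold, let $0<\alpha\le2$, and suppose that
\begin{equation}\label{cond}
\frac{4-\alpha}2(1+\gamma L)^2+\frac{9-2\alpha}2\gamma l-\frac{1+\alpha}2<0 .
\end{equation}
Then $\{M_t\}$ is nonincreasing. More precisely, for some $A>0$,
\begin{equation}\label{descent}
M_t-M_{t+1}\ge A\|u^{t+1}-u^t\|^2\qquad(t\ge1).
\end{equation}
If $(u^*,v^*,x^*)$ is a cluster point of the PDR sequence, then
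$x^t-x^{t-1}=v^t-u^t\to0$, $u^*=v^*$, $M_t\to F(v^*)$, and
\begin{equation}\label{stat}
0\in\nabla f(v^*)+\partial g(v^*)+\frac{2-\alpha}\gamma v^* .
\end{equation}
\end{theorem}

\begin{remark}
Condition \eqref{cond} is that of \cite{BZ}. There the first two theorems are
stated for $\frac32<\alpha\le2$ and the third for $0<\alpha\le2$. We treat
$0<\alpha\le2$ throughout, and $l$ may be negative.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
\textbf{Step 1. The constants.}
Multiplying \eqref{cond} by $2$ and rearranging gives
\[
a(1+2\gamma L)>(9-2\alpha)(b-a)+(2-\alpha)(1-\gamma L)^2 .
\]
Both terms on the right are nonnegative, so $a>0$. Since $a+\gamma L\le1$, we
also have $2a+\gamma^2L^2<3<9-2\alpha$. Hence
\[
c:=a(1-2\gamma l)-(b-a)\gamma^2L^2=a(1+2\gamma L)-(2a+\gamma^2L^2)(b-a)>0 .
\]

\textbf{Step 2. Descent.}
Put $d=u^{t+1}-u^t$ and $e=\gamma\nabla f(u^{t+1})-\gamma\nabla f(u^t)$. Then
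$\|e\|\le\gamma L\|d\|$, and $\ip de\ge-\gamma l\|d\|^2$ by \eqref{mono}.
Equating the two expressions for $x^t$ given by \eqref{opt} yields
\[
v^t-u^{t+1}=e,\qquad v^t-u^t=d+e .
\]
By Lemma~\ref{lem}, $M_t=F(v^t)+D(v^t,u^t)$ and
$M_{t+1}\le F(v^t)+D(v^t,u^{t+1})$. So \eqref{two} gives
\begin{equation}\label{key}
\begin{aligned}
2\gamma(M_t-M_{t+1})&\ge a\|d+e\|^2-b\|e\|^2\\
&=a\big(\|d\|^2+2\ip de\big)-(b-a)\|e\|^2\ \ge\ c\|d\|^2 .
\end{aligned}
\end{equation}
This is \eqref{descent} with $A=c/(2\gamma)$. We note also that
\begin{equation}\label{res}
\|v^t-u^t\|=\|d+e\|\le(1+\gamma L)\|u^{t+1}-u^t\| .
\end{equation}

\textbf{Step 3. Cluster points.}
Since $D\ge0$, we have $F(v^t)\le M_t$. As $F$ is closed, it follows that
$-\infty<F(v^*)\le\lim_tM_t$. Thus $v^t-u^t\to0$ by \eqref{descent} and
\eqref{res}, and so $u^*=v^*$. By Lemma~\ref{lem} and \eqref{two},
$M_t\le F(w)+\frac b{2\gamma}\|w-u^t\|^2$. Along the convergent subsequence this
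becomes
\begin{equation}\label{limit}
F(v^*)\le\lim_tM_t\le F(w)+\frac b{2\gamma}\|w-v^*\|^2\qquad\text{for all }w .
\end{equation}
Taking $w=v^*$ shows that $\lim_tM_t=F(v^*)$ and that $v^*$ minimizes the
right-hand side. Now \eqref{fermat} with $G=g$ gives \eqref{stat}.
\end{proof}

The lower bound in \eqref{two} also provides cluster points.

\begin{theorem}[boundedness]\label{thm:bdd}
Under the hypotheses of Theorem~\ref{thm:sub}, the PDR sequence is bounded if
$F$ is coercive. This holds in particular if $f$ and $g$ are bounded below and
one of them is coercive.
\end{theorem}

\begin{proof}
We have $F(v^t)+\frac a{2\gamma}\|v^t-u^t\|^2\le M_t\le M_1$ with $a>0$. The
function $F$ is closed and coercive, hence bounded below, so $\{v^t\}$ and
$\{v^t-u^t\}$ are bounded. Then so are $\{u^t\}$ and, by \eqref{opt}, $\{x^t\}$.
The last assertion follows from $F\ge f+g$.
\end{proof}

For semi-algebraic data, a cluster point is a limit.

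\begin{theorem}[global convergence of the whole sequence]\label{thm:whole}
Under the hypotheses of Theorem~\ref{thm:sub}, let $f$ and $g$ be
semi-algebraic. Then every PDR sequence that has a cluster point converges.
\end{theorem}

\begin{proof}
Let $(v^*,v^*,x^*)$ be a cluster point, and put $r_t=\|u^{t+1}-u^t\|$ and
$\Delta_t=M_t-F(v^*)$. By Theorem~\ref{thm:sub}, $\Delta_t\downarrow0$ and
$r_t\to0$. By \eqref{limit} and \eqref{fermat}, $0\in\partial F(v^*)$. Take
$\theta,C,\rho$ from Theorem~\ref{thm:KL} for $F$ at $v^*$, and choose $N$ so
that $r_t\le1$, $\Delta_t<\rho$ and $\|v^t-u^t\|<\rho$ for all $t\ge N$.

\textbf{Step 1. The length of a step near $v^*$.}
Lemma~\ref{lem} and \eqref{fermat} give
\[
\xi^t:=\nabla f(v^t)-\nabla f(u^t)-\tfrac{\alpha-1}\gamma(v^t-u^t)
\in\partial F(v^t).
\]
By \eqref{res} and \eqref{two}, $\|\xi^t\|$ and $D(v^t,u^t)$ are at most fixed
multiples of $r_t$ and $r_t^2$, respectively. Suppose that $t\ge N$ and
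$\|u^t-v^*\|<\rho$. Then Theorem~\ref{thm:KL} applies with $w=v^t$, and since
$r_t^2\le r_t^{1/\theta}$,
\[
\Delta_t=F(v^t)-F(v^*)+D(v^t,u^t)\le C\|\xi^t\|^{1/\theta}+D(v^t,u^t)
\le(Kr_t)^{1/\theta}
\]
with $K>0$ independent of $t$. Define
$\psi_k=\frac K{(1-\theta)A}\Delta_k^{1-\theta}$ for all $k$, so that
$\psi_k\downarrow0$. If $r_t>0$, then $\Delta_t>0$ by \eqref{descent}, and
concavity of $s\mapsto s^{1-\theta}$ gives
\begin{equation}\label{length}
\psi_t-\psi_{t+1}\ge\frac{K(\Delta_t-\Delta_{t+1})}{A\Delta_t^\theta}
\ge\frac{Kr_t^2}{\Delta_t^\theta}\ge r_t .
\end{equation}
If $r_t=0$, the inequality $\psi_t-\psi_{t+1}\ge r_t$ is trivial.

\textbf{Step 2. A monotone sequence.}
The sequence
\[
s_t=\min\{\rho,\|u^t-v^*\|\}+\psi_t\qquad(t\ge N)
\]
is nonincreasing. Indeed, if $\|u^t-v^*\|\ge\rho$, neither term can increase
from $t$ to $t+1$. Otherwise the first term increases by at most $r_t$ and, by
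Step~1, the second decreases by at least $r_t$. A subsequence of $\{s_t\}$ tends
to $0$, so $s_t\to0$. Hence $u^t\to v^*$, then $v^t\to v^*$, and
$x^t\to v^*+\gamma\nabla f(v^*)$ by \eqref{opt}.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Larger step-sizes}

Condition \eqref{cond} was used only to obtain $a>0$ and \eqref{descent}. At the
price of one more textbook inequality, Lemma~\ref{lem} gives these on a larger
range. For $\alpha=2$ it is the range of \cite[Theorem 4.1]{TP}. For $\alpha<2$,
parts of it are covered by \cite{ALT,DPT}.

\begin{proposition}\label{prop}
Theorems~\ref{thm:sub}, \ref{thm:bdd} and~\ref{thm:whole} remain true when
\eqref{cond} is replaced by
\[
\gamma L<\alpha-1\qquad\text{and}\qquad\gamma l<\tfrac12 .
\]
\end{proposition}

\begin{proof}
The first inequality says that $a>0$. For
$h=\frac{\alpha-1}2\|\cdot\|^2-\gamma f$ we have
$\gamma D(w,u)=h(w)-h(u)-\ip{\nabla h(u)}{w-u}$. By \cite[Theorem 2.1.5]{Nes},
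if this remainder lies between $0$ and $\frac b2\|w-u\|^2$ for all $u,w$, then
it is at least $\frac1{2b}\|\nabla h(w)-\nabla h(u)\|^2$. This applies by
\eqref{two}. With $d,e$ as in \eqref{key}, put
$p=\nabla h(u^{t+1})-\nabla h(u^t)=(\alpha-1)d-e$. Then
$\ip pd=\gamma D(u^{t+1},u^t)+\gamma D(u^t,u^{t+1})\ge\|p\|^2/b$, and
\begin{align*}
\gamma(M_t-M_{t+1})&\ge\gamma D(v^t,u^t)-\gamma D(v^t,u^{t+1})
=\gamma D(u^{t+1},u^t)+\ip pe\\
&\ge\Big(\frac1{2b}+\frac{\alpha-1}b-1\Big)\|p\|^2
=\frac{1-2\gamma l}{2b}\|p\|^2 .
\end{align*}
Since $\|p\|\ge a\|d\|$, this proves \eqref{descent}.
\end{proof}

\begin{remark}
Convergence can fail at either endpoint, already for $n=1$. For
$\gamma l=\frac12$, take $f(w)=-w^2/(4\gamma)$, $g=\I_{\{0\}}$ and $x^0\ne0$.
Then $x^t=-x^{t-1}$. For $\gamma L=\alpha-1>0$, take $f(w)=Lw^2/2$ and
$g=\I_{\{-1,1\}}$. Then $\alpha u^t=x^{t-1}$, so $v^t=(-1)^t$ is an admissible
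choice, and $x^t=(1-\frac1\alpha)x^{t-1}+v^t$. Both sequences are bounded and
neither converges.
\end{remark}

\subsection{Sparse least squares, feasibility and matrix completion}

Each model problem in \cite{BZ} minimizes a smooth convex $f$ over a nonempty
closed set $S$, using $g=\I_S-\frac{2-\alpha}{2\gamma}\|\cdot\|^2$. Here $l=0$
and $F=f+\I_S$, and for $1<\alpha\le2$ the point $v^t$ is a projection of
$(\alpha u^t-x^{t-1})/(\alpha-1)$ onto $S$. Let $f$ and $S$ be semi-algebraic
and let $\gamma L<\alpha-1$. If $S$ is compact, as in the least squares and
feasibility problems, Proposition~\ref{prop} shows that $u^t$ and $v^t$ converge
to a point $v^*$ with $0\in\partial(f+\I_S)(v^*)$. For the rank constraint in
matrix completion, the same holds whenever the sequence has a cluster point. For
example, when $\alpha=1.7$ we need $\gamma L<0.7$, while \eqref{cond} requires
$\gamma L<\sqrt{27/23}-1\approx0.083$.

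\section{Concluding remarks}\label{sec:end}

The convergence theorems of Bian and Zhang follow from one completion of the
square (Lemma~\ref{lem}) and the Taylor bounds \eqref{two}, together with the
\L ojasiewicz inequality for the last theorem. Their step-size condition leaves
enough room for the rough comparison \eqref{key}. We needed an exact
change-of-center formula only to go beyond that condition, in
Proposition~\ref{prop}.

\end{document}
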